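# STOCHASTIC APPROXIMATION WITH GAUSSIAN PROCESS RESTARTS CONVERGES IN JUMPS OF FIBONACCI TYPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yan, Shen, and Jiang (2021) periodically restart Kiefer-Wolfowitz stochastic approximation (SA) at the maximizer of a Gaussian process (GP) regression fitted to all past samples. We ask how often these restarts really improve the solution. We study their algorithm without random sampling, in one dimension, with an objective drawn from the GP and finite-difference widths $cn^{-\gamma}$, $1/4<\gamma<1$. When the limit is interior, the error curve on the log-log scale is almost surely a staircase, with about $\log\log n/\log\rho$ steps in $n$ iterations. Successive steps converge superlinearly with an explicit order $\rho$, which is the golden ratio at $\gamma=1/2$ and the tribonacci constant at $\gamma=5/8$. Hence the algorithm has no single convergence exponent. For the classical widths $n^{-1/3}$, its exponent oscillates between exactly $2/9$ and $(1+\sqrt2)/9$, whereas SA has exponent $1/6$.

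## 1 INTRODUCTION

The stochastic approximation (SA) method of Kiefer and Wolfowitz (1952), abbreviated KW, follows finite-difference estimates of the gradient and discards each sample after one use. Yan, Shen, and Jiang (2021) proposed to keep the samples, fit a Gaussian process (GP) regression to them, and restart SA at the maximizer of the fit. They call this SAwGP, and SAwGP-simple when an auxiliary random sampling step is left out. They assess its speed by the slope of a log-log plot and leave the theoretical rate open.

Reading a rate from a slope presumes steady progress. We ask instead how many of the restarts make real progress. For narrow finite differences, the answer is of order $\log\log n$, and we find the exact constant.

The closest earlier theory concerns certainty-equivalence control in parametric models. Lai and Robbins (1982) showed that repeatedly optimizing a fitted model can settle at a wrong point; see also Keskin and Zeevi (2018). The usual remedy is to force dispersion into the design (den Boer and Zwart 2014). For perturbations of size $n^{-\gamma}$, $1/4\le\gamma<1/2$, Walton and Zhang (2020) obtain the error exponent $1/2-\gamma$ by counting the information in the perturbations. Local Bayesian optimization also has known rates (Wu et al. 2023; von Rohr, Vernade, and Fiedler 2026), but it designs batches specifically to learn the gradient. In our setting, most of the information comes from the motion of the restart point, and the exponent is strictly better than $1/2-\gamma$.

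The mechanism has three parts. First, the restart point sticks where the objective value is already well known, as in the example of Lai and Robbins. Second, the finite differences eventually shake it loose. Third, each such stall leaves one very accurate function value. The regression effectively interpolates the last few of these values, and the solution jumps ahead. The resulting orders include those of the secant method and of Muller's method (Traub 1964), and fill the gaps between them.

We know of no published result that identifies this behavior in a GP method. Our theorem is limited to SAwGP-simple, one dimension and interior limits. It does not cover the widths $n^{-1/6}$ used in the experiments of Yan, Shen, and Jiang (2021).

Section 2 gives the model. Section 3 states the algorithm and the results, which are proved in Section 4. Section 5 lists numerical values of the exponents, and Section 6 concludes.

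## 2 PROBLEM FORMULATION

We maximize $h$ over a compact interval $\mathbb X$ using noisy observations $Y(x)$. Observations just outside $\mathbb X$ are allowed, as finite differences require.

**Assumption 1** The function $h$ is a sample path of the GP on $\mathbb R$ with constant mean $\mu$ and covariance $k(x,y)=\tau^2e^{-\alpha(x-y)^2}$. Each observation is $h(x)$ plus independent $N(0,\sigma^2)$ noise, $\sigma>0$. The regression uses these parameters.

This is the setting of Bect, Bachoc, and Ginsbourger (2019), on which the original analysis of SAwGP draws. By changing units, we take $\mu=0$, $\sigma=1$ and $\operatorname{Var}h'(x)=1$.

### 2.1 KW Type SA

Starting from an interior point $X_1$, the KW iteration is

$$X_{n+1}=\Pi_{\mathbb X}\Big(X_n+a_n\frac{Y(X_n+c_n)-Y(X_n-c_n)}{2c_n}\Big),\tag{1}$$

where $\Pi_{\mathbb X}$ is the nearest-point projection. Let $\eta$ be the number of iterations between restarts.

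**Assumption 2** The widths are $c_n=cn^{-\gamma}$ with $c>0$ and $1/4<\gamma<1$. Either $\eta=1$, or $a_n=O(c_n^2/\sqrt{\log n})$.

For $\gamma<1/2$, this allows $a_n=a/n$ with any $\eta$, a choice that also meets the step-size conditions of Yan, Shen, and Jiang (2021). With these sequences and $a$ large enough, the error of SA alone at a nondegenerate maximizer is asymptotically normal on the scale $n^{-(1/2-\gamma)}$ (Fabian 1968).

### 2.2 GP Regression

Points $y_1,y_2,\dots$ are sampled adaptively in periods of $q$ points. Period $r\ge0$ consists of the indices $qr<t\le q(r+1)$, which we write as $t\in r$. Let $\mathcal F_r$ be generated by the first $qr$ observations. Write $\mathbb E_r$, $\mathrm{sd}_r$ and $\mathrm{Cov}_r$ for the conditional mean, standard deviation and covariance. The surrogate is $S_r=\mathbb E_rh$, and $V_r(x)=\mathrm{sd}_r[h(x)]^2$.

The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the real functions $e^{-\alpha y^2}F(y)$ with $F$ entire and $\int_{\mathbb C}|F(z)|^2e^{-2\alpha|z|^2}<\infty$ (Steinwart, Hush, and Scovel 2006). Put

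$$N_r(g)^2=\|g\|_{\mathcal H}^2+\sum_{t\le qr}g(y_t)^2 .$$

Let $A$ be a finite linear combination of values and derivatives. The *representer* of $Ah$ at time $r$ is $\phi(y)=\mathrm{Cov}_r(Ah,h(y))$.

**Lemma 1** The following standard facts hold.

- (i) Given $\mathcal F_r$, $r\le\infty$, the process $h$ is Gaussian. Almost surely (a.s.), $S_r$ and $\mathrm{Cov}_r$ converge to $S_\infty$ and $\mathrm{Cov}_\infty$ locally uniformly, with all derivatives.
- (ii) There are independent standard normal innovations $\xi_t$ and predictable smooth functions $f_t$ such that
$$S_r=\sum_{t\le qr}f_t\xi_t,\qquad \mathrm{Cov}_r(h(x),h(y))=k(x,y)-\sum_{t\le qr}f_t(x)f_t(y).$$
Over any initial part of period $r$, the sum $\sum(Af_t)^2$ lies between $(1+q\tau^2)^{-1}\sum\phi(y_t)^2$ and $\sum\phi(y_t)^2$.
- (iii) For finite $r$, $N_r$ is the Cameron-Martin norm of the conditional law, so $|Ag|\le\mathrm{sd}_r[Ah]\,N_r(g)$. Also $N_r(\phi)\le\mathrm{sd}_r[Ah]$ for all $r\le\infty$.
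- (iv) If $\pi_t$ is predictable and $\sum\pi_t^2\le v^2$, then the largest absolute partial sum of $\sum\pi_t\xi_t$ is stochastically dominated by $v\sup_{[0,1]}|W|$, where $W$ is a Brownian motion.

Part (i) is proposition 2.9 of Bect, Bachoc, and Ginsbourger (2019), extended to derivatives by martingale convergence in $C^j$ and the Arzelà-Ascoli theorem. Parts (ii) and (iii) are the Gaussian conditioning formulas, with weak lower semicontinuity for $r=\infty$. Part (iv) is the Brownian time change.

By (iii), the average of $h$ over $N$ sampled points has conditional standard deviation at most $N^{-1/2}$. Taking the maximum over those points gives

$$\mathrm{sd}_r[h(x)]\le N^{-1/2}+\max_t\mathrm{sd}_r[h(x)-h(y_t)].\tag{2}$$

Applying (iii) to $g(y)=(y-x)e^{-\alpha(y-x)^2}$ gives

$$\mathrm{sd}_r[h'(x)]^{-2}\le C+\sum_{t\le qr}(y_t-x)^2.\tag{3}$$

We also use freely that $\mathrm{sd}_r$ is a seminorm decreasing in $r$, that $\mathrm{sd}_r[h^{(j)}(x)]\le C_j$, and that $|g^{(j)}|\le C_j\|g\|_{\mathcal H}$. Constants $C$ may change from line to line.

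## 3 ALGORITHM

### 3.1 SAwGP-simple Algorithm

Let $q=3\eta$, $x_r=X_{r\eta+1}$ and $\varepsilon_r=c_{r\eta+1}$. For $r=0,1,\dots$, the algorithm repeats two steps.

**Step 1.** For $n=r\eta+1,\dots,(r+1)\eta$, sample $X_n$ and $X_n\pm c_n$, and apply Eq. (1).

**Step 2.** Replace $X_{(r+1)\eta+1}$ by a measurably chosen maximizer of $S_{r+1}$ on $\mathbb X$.

### 3.2 Convergence of SAwGP-simple

Define

$$\lambda=\frac{1-\gamma}{3},\qquad b=\frac1{2\lambda}>2,\qquad m=\lceil b\rceil-1\ge2,$$

and let $\rho\in(1,2)$ be the positive root of

$$\rho^m=\rho^{m-1}+\dots+\rho+(b-m).\tag{4}$$

When $X_n\to\theta$, let $E_n=\sup_{j\ge n}|X_j-\theta|$ be the accuracy maintained from iteration $n$ on.

**Theorem 1** Under Assumptions 1 and 2, $X_n$ converges a.s. to a limit $\theta$. The event $\mathcal I$ that $\theta$ is interior has positive probability. Almost surely on $\mathcal I$, $\theta$ is a local maximizer of $h$, and there are random times $n_j\uparrow\infty$ with

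$$\frac{\log n_{j+1}}{\log n_j}\to\rho$$

such that, for every $a>0$,

$$E_n=n_{j+1}^{-\lambda+o(1)}\qquad\text{uniformly for } n_j^{1+a}\le n\le n_{j+1}^{1-a}.$$

In particular,

$$\liminf_{n\to\infty}\frac{\log(1/E_n)}{\log n}=\lambda,\qquad \limsup_{n\to\infty}\frac{\log(1/E_n)}{\log n}=\rho\lambda .$$

The theorem follows from three propositions. They track the uncertainty about the slope at the restart point,

$$\delta_r=\mathrm{sd}_r[h'(x_r)],\qquad \bar\delta_r=\sup_{s\ge r}\delta_s .$$

**Proposition 1** The sequence $X_n$ converges a.s., and $\mathbb P(\mathcal I)>0$. Almost surely on $\mathcal I$, we have $\delta_r\to0$, $h'(\theta)=0$ and $S_\infty''(\theta)=h''(\theta)<0$.

The next statement needs some terminology.

- Period $r$ has *scale* $\delta=2^{-i}$ if $\delta/2<\delta_r\le\delta$.
- The scale $\delta=2^{-i}$ is *slow* if $\delta_s\ge\delta/i$ for some $s\ge e^{-\sqrt i}\delta^{-2b}$.
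- Period $r$ is a *$Q$-entry* if some $\psi\in\mathcal H$ has $\psi(x_r)=0$, $\psi'(x_r)=1$ and $N_r(\psi)\le Q/\delta_r$. Equivalently, learning $h(x_r)$ exactly would reduce $\delta_r$ by a factor of at most $Q$.

The symbol $\lesssim$ hides a power of $\log r$, for all large $r$.

**Proposition 2** Almost surely on $\mathcal I$, the following hold.

- (i) $r^{\lambda-1/2}\lesssim\delta_r\lesssim r^{-\lambda}$, $\ \bar\delta_r\lesssim\delta_r$, and $\sup_{t>qr}|y_t-\theta|\lesssim\delta_r$.
- (ii) $\sum_{s\le r}V_s(x_s)=O(\log r)$.
- (iii) For large $j$, some $r\in[2^j,2^{j+1})$ has $V_r(x_r)\lesssim1/r$ and $|x_r-\theta|\gtrsim\delta_r$.
- (iv) For large $i$, if $\delta=2^{-i}$ is not slow, then at most $i^8\delta^{-4}$ periods have scale $\delta$.
- (v) Fix $Q$. For large $i$ and $i\le i'\le2i$, if $Q$-entries occur at $i^{2/3}$ or more scales in $[2^{-i'},2^{-i}]$, then some scale in this range is slow.

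Thus the algorithm either passes a scale $\delta$ in about $\delta^{-4}$ periods or fewer, or remains near it until time about $\delta^{-2b}$.

To locate the slow scales, define the rescaled profile

$$\ell_\nu(s)=-\nu^{-1}\log\bar\delta_{\lfloor e^{\nu s}\rfloor},\qquad s>0 .$$

By Helly's theorem, every sequence $\nu\to\infty$ has a subsequence along which $\ell_\nu$ converges pointwise.

**Proposition 3** Almost surely on $\mathcal I$, every such limit $\ell$ is a geometric staircase. That is, there are $\Lambda_j=\Lambda_0\rho^j>0$, $j\in\mathbb Z$, with $\ell=\Lambda_{j+1}$ on $(2b\Lambda_j,2b\Lambda_{j+1})$.

## 4 PROOFS

The noise at iteration $n$ is a.s. $O(\sqrt{\log n})$, so the SA steps within a period are $O(c_n)$. Clip the iterates so that all samples of period $r$ lie within $M\varepsilon_r$ of $x_r$. The clipped and original runs agree with probability tending to one as $M\to\infty$. For almost sure statements, we may therefore assume this bound with a fixed $M$.

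### 4.1 Escape from a Stall

Fix a small $\beta>0$ depending only on $k$. Let $0<\delta\le1$, and let $I$ be a closed interval with midpoint $o$ and length at most $3\beta\delta$. Call $I$ *calm* at time $r$ if

$$\delta/4\le\mathrm{sd}_r[h'(o)]\le2\delta,\qquad \mathrm{sd}_r[h(o)]\le3\beta\delta^2 .$$

Then $\mathrm{sd}_r[h'(x)-h'(o)]\le C\beta\delta$ and $\mathrm{sd}_r[h(x)]\le C\beta\delta^2$ on $I$. Since $V_r''=2\,\mathrm{sd}_r[h']^2+2\,\mathrm{Cov}_r(h,h'')$, for all $x,y\in I$ we have

$$\delta^2/20\le\mathrm{Cov}_r(h'(x),h'(y))\le9\delta^2,\qquad V_r''(x)\ge\delta^2/20.\tag{5}$$

Let $T<T'$ be stopping times, with $\delta$, $I$ and an upper bound on $T'$ known at time $T$. Suppose that, for $T\le r<T'$, the interval $I$ is calm and $|S_r''|\le B$ on it. For these $r$, let the *anchor* $z_r$ be the minimizer of $V_r$ on $I$, and set $z_{T'}=z_{T'-1}$. Define

$$U_r=S_r'(z_r),\qquad D_r=\sum_{t\in r}f_t'(z_r)\xi_t,\qquad e_r=U_{r+1}-U_r-D_r .$$

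**Lemma 2** With sums over $T\le r<T'$,

$$\sum_r\sum_{t\in r}f_t'(z_r)^2\le C\delta^2,\qquad \sum_r|e_r|\le C\delta^{-1}\mathrm{sd}_T[h(o)].$$

The representer $\phi_r$ of $h'(z_r)$ satisfies $|\phi_r(y)|\ge\delta^2|y-z_r|/20$ on $I$. If $z_r$ is interior to $I$, then also $|\phi_r(y)|\le9\delta^2|y-z_r|$.

*Proof.* The first bound follows by summing $\sup_I(f_t')^2\le2f_t'(o)^2+2|I|\int_I(f_t'')^2$ over $t>qT$.

Next, $\sum_{t\in r}f_t(z_r)^2\le V_r(z_r)-V_{r+1}(z_{r+1})$, so these terms total at most $V_T(o)$. For $r+1<T'$, strong convexity gives

$$|z_{r+1}-z_r|\le20\delta^{-2}|V_r'(z_r)-V_{r+1}'(z_r)|\le40\delta^{-2}\sum_{t\in r}|f_t(z_r)f_t'(z_r)|.$$

As $|e_r|\le B|z_{r+1}-z_r|$, the second bound follows by Cauchy-Schwarz.

Finally, $\phi_r(z_r)=V_r'(z_r)/2$. Hence $\phi_r(z_r)(y-z_r)\ge0$ on $I$, and $\phi_r(z_r)=0$ at an interior anchor. Integrating Eq. (5) finishes the proof. ∎

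The next argument is a discrete form of the local time bound given by Tanaka's formula.

**Lemma 3** Let $\varepsilon_n\le\beta\delta$, let $T_0\ge n$ be a stopping time, and let $\Delta$ be an interval of length $\beta\delta$ known at time $T_0$. Call $r\in[T_0,2n)$ a *visit* if $x_r\in\Delta$, $S_r'(x_r)=0$, $\delta/2<\delta_r\le\delta$, and $|S_s''|\le B$ within distance 1 of $\mathbb X$ for all $s\in[n,r]$. The expected number of visits is at most $C(\delta^{-4}+n^\gamma\delta^{-3})$.

*Proof.* Extend $\Delta$ by $\beta\delta$ on each side to form $I$. Let $T$ be visit number $\lceil\beta^{-2}\delta^{-4}\rceil+1$, if it exists. By Eq. (2), $I$ is calm at time $T$. Let $T'$ be the first later time at which $r=2n$, the bound on $S_r''$ fails, or $\mathrm{sd}_r[h'(o)]<\delta/4$. There are no visits from $T'$ on.

With $\varepsilon=\varepsilon_{2n}$, put $F(u)=|u|-\varepsilon\log(1+|u|/\varepsilon)$. This function is nonnegative, convex and 1-Lipschitz, and $F''(u)=\varepsilon/(|u|+\varepsilon)^2$.

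At a visit, $|U_r|\le B|x_r-z_r|$. By Lemmas 1(ii) and 2, the samples at $x_r$ and $x_r\pm\varepsilon_r$ contribute to $D_r$ a centered normal variable. Its standard deviation is at least $\delta^2(|U_r|+\varepsilon)/C$, with $C\ge1$. The rest of $D_r$ has conditional mean zero. Jensen's inequality and Taylor's formula give

$$\mathbb E_rF(U_r+D_r)\ge F(U_r)+\delta^4\varepsilon/C .$$

At other times, the inequality holds without the last term. Since $|U_T|\le C\delta$, Lemma 2 yields

$$\delta^4\varepsilon\,\mathbb E_T\#\{\text{visits from }T\text{ on}\}\le C\,\mathbb E_T\Big[|U_{T'}|+\sum_r|e_r|\Big]\le C\delta .\qquad∎$$

### 4.2 Proof of Proposition 1

Almost surely, $h$ has no degenerate critical point, by Bulinskaya's lemma (Azaïs and Wschebor 2009). It also has a unique maximizer on $\mathbb X$, as does any continuous GP whose increments have positive variance (Kim and Pollard 1990, lemma 2.6).

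*Convergence.* Let $\theta_1=\liminf x_r$ and $\theta_2=\limsup x_r$. Both maximize $S_\infty$, and both are zeros of $V_\infty$ by Eq. (2). Thus $h(\theta_1)=h(\theta_2)$.

Suppose $\theta_1<\theta_2$. By uniqueness of the maximizer, $V_\infty\not\equiv0$. Lemma 1(iii) then gives $g_0\ne0$ with $N_\infty(g_0)<\infty$, and $g_0$ vanishes at both points. Dividing out its zero at $\theta_i$ and normalizing gives $g_i\in\mathcal H$ with $g_i(\theta_i)=1$ and $g_i(\theta_{3-i})=0$.

Choose small disjoint open intervals $I_i\ni\theta_i$ with rational ends, such that $g_i\ge2/3$ on $I_i$ and $g_i\le1/3$ on $I_{3-i}$. Let $K_i(r)$ count the samples in $I_i$ up to time $r$. At samples outside $I_i$ we have $|g_i|\le C|g_0|$, so $N_r(g_i)^2=O(K_i(r))$.

We claim that, for small enough intervals,

$$h(\theta_i)=\Psi_{i,r}(h)+o(K_i(r)^{-1/2}),$$

where $\Psi_{i,r}$ is the supremum over $I_i\cap\mathbb X$, the infimum over that set, or the average over the samples in $I_i$. If $\theta_i$ is an endpoint or a critical point of $h$, one of the first two choices is exact. Otherwise $h'(\theta_i)\ne0=S_\infty'(\theta_i)$, so $\mathrm{sd}_\infty[h'(\theta_i)]>0$. The corresponding representer has a simple zero at $\theta_i$. Hence $\sum_{y_t\in I_i}(y_t-\theta_i)^2<\infty$, and the average works.

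There are countably many choices of intervals and types, so fix one. Let $\Psi_r=\Psi_{1,r}-\Psi_{2,r}$ and

$$R_r=\inf\{N_r(g):\ \textstyle\inf_{I_1}g-\sup_{I_2}g\ge1/3\}.$$

Both $g_1$ and $-g_2$ are admissible, so $R_r\Psi_r(h)\to0$ on the event under study.

On the other hand, given $\mathcal F_r$ and an admissible $g$, we can write $h=Zg/N_r(g)+\tilde h$, with $Z$ standard normal and independent of $\tilde h$. Then $\Psi_r(h)$ increases in $Z$ at rate at least $1/(3N_r(g))$. Therefore $\mathbb P(R_r|\Psi_r(h)|\le u)\le3u$ for all $u>0$. By Fatou's lemma, the event is null. So $x_r$, and with it $X_n$, converges a.s.

*Positive probability.* If the first observation $Y(X_1)$ is large, then so is the conditional mean of $h(X_1)-h(x)$ at both endpoints $x$. The later changes of these two martingales have bounded variance. By Chebyshev's inequality, $S_\infty(X_1)$ exceeds both endpoint values with positive probability.

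*Slope.* Suppose that $\theta$ is interior and $\lim\delta_r>0$. Then, for some integer $B$, every large $r$ is a visit for one of finitely many scales and grid intervals $\Delta$. Lemma 3 bounds the expected number of these visits in $[n,2n)$ by $O(n^\gamma)=o(n)$. This event is therefore null. So on $\mathcal I$ we have $\mathrm{sd}_\infty[h'(\theta)]=0$ and $h'(\theta)=S_\infty'(\theta)=0$.

*Curvature.* Suppose that $\mathrm{sd}_\infty[h''(\theta)]>0$. The representer then has a zero of order exactly two at $\theta$, so $\sum(y_t-\theta)^4<\infty$. This gives $\sum_{t\le qr}(y_t-\theta)^2=o(r^{1/2})$.

For the mean $\bar y_r$ of these points, it follows that $h'(\bar y_r)=o(r^{-1/4})$. By Eq. (3), $r^{1/4}\mathrm{sd}_r[h'(\bar y_r)]\to\infty$. But $\mathbb P(|h'(\bar y_r)|\le u\,\mathrm{sd}_r[h'(\bar y_r)])\le u$, so this event is also null. Hence $S_\infty''(\theta)=h''(\theta)\ne0$. The sign is negative because $\theta$ maximizes $S_\infty$. ∎

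### 4.3 Persistence of a Stall

Fix an integer $B$ and an interval $J$ with rational ends in the interior of $\mathbb X$. Call $r\ge1$ *regular* if $x_r$ is in the middle third of $J$, $-S_r''\ge1/B$ on $J$, and $|S_r''|\le B$ within distance 1 of $\mathbb X$. Up to a null set, $\mathcal I$ is a countable union of events on which all large $r$ are regular. It suffices to treat one such event.

Starting from $T$, we say that the run *holds above $v$ until $R$* if $\delta_r\ge v$ for every $r\in[T,R]$ that precedes the first irregular time after $T$.

**Lemma 4** Let $T$ be a regular stopping time and $\delta=\delta_T$. Suppose that $\mathrm{sd}_T[h(x_T)]\le\kappa\delta^2$, $\varepsilon_T\le\kappa\delta$ and $\delta\le\kappa$. With conditional probability at least $1-C\kappa^{2/3}$, the run holds above $\delta/4$ until $R=\lfloor(\kappa\delta^{-3})^{1/(1-\gamma)}\rfloor$.

*Proof.* We may assume that $\kappa$ is small and $T<R$. Take $o=x_T$ and $I=[o-\beta\delta,o+\beta\delta]\subset J$. Let $T'$ be the first later time at which $r=R$, $r$ is irregular, $|x_r-o|>\beta\delta/2$, or $\mathrm{sd}_r[h'(o)]<\delta/2$.

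Before $T'$, the interval $I$ is calm and contains all new samples. Eq. (5) and $V_r(o)\le\kappa^2\delta^4$ give $|z_r-o|\le C\kappa\delta$, so the anchor is interior. Also $|x_r-z_r|\le B|U_r|$. With $G_r=(U_r^2+\varepsilon_r^2)^{1/2}$, Lemmas 1(ii) and 2 give

$$\mathbb E_r|D_r|^j\le C_j(\delta^2G_r)^j\qquad\text{for every } j.$$

Expand $(u^2+\varepsilon_r^2)^{1/2}$ to first order at $U_r$, with increment $D_r$. The remainder is at most $4\varepsilon_rD_r^2/G_r^2$ if $|D_r|\le G_r/2$, and at most $2|D_r|$ in any case. Using a high moment when $|D_r|>G_r/2$, we obtain

$$\mathbb E_rG_{r+1}\le G_r+C\delta^4\varepsilon_r+C\delta^{2b+2}+\mathbb E_r|e_r| .$$

Now $G_T\le C\kappa\delta$, $\sum_{r<R}\varepsilon_r\le C\kappa\delta^{-3}$, $R\le\delta^{-2b}$ and $\sum|e_r|\le C\kappa\delta$. Summing gives $\mathbb E_T|U_{T'}|\le C\kappa\delta$.

Consequently, $D=\sum D_r$ has $\mathbb E_T|D|\le C\kappa\delta$. Lemmas 1(iv) and 2 give $\mathbb E_TD^4\le C\delta^4$. By Hölder's inequality,

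$$\mathbb E_T\sum_r\sum_{t\in r}f_t'(z_r)^2=\mathbb E_TD^2\le C\kappa^{2/3}\delta^2 .$$

Moreover,

$$\sum_r\sum_{t\in r}\big(f_t'(o)-f_t'(z_r)\big)^2\le C\kappa\delta\int_{|y-o|\le C\kappa\delta}\sum_tf_t''(y)^2\,dy\le C\kappa^2\delta^2 .$$

So the variance of $h'(o)$ decreases by at most $C\kappa^{2/3}\delta^2$ in expectation. If $T'$ is regular, then $|x_{T'}-o|\le B|U_{T'}|+C\kappa\delta$. By Markov's inequality, the probability that $T'$ is regular and one of the last two stopping conditions holds is at most $C\kappa^{2/3}$. While neither holds, $\delta_r\ge\delta/4$. ∎

**Lemma 5** For each $Q$ there is $p>0$ with the following property. Let the stopping time $T$ be a regular $Q$-entry with $\delta=\delta_T\le p$ and $\varepsilon_T\le p\delta$. With conditional probability at least $p$, the run holds above $p\delta$ until $p\delta^{-2b}$.

*Proof.* Fix a small $u>0$, and let $T^*=T+\lceil u^{-2}\delta^{-4}\rceil$. By Lemma 1(iv), with conditional probability at least some $p(u)>0$, we have $|S_r'(x_T)|\le u\delta/B$ throughout $[T,T^*]$. On this event, while times remain regular, the new samples lie within $2u\delta$ of $x_T$, provided $Mp\le u$.

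The function $\psi$ in the definition of an entry satisfies $|\psi''|\le CQ/\delta$. So $1/2\le\psi'\le2$ on that neighborhood, and $N_r(\psi)^2\le(Q^2+32q)\delta^{-2}$. Lemma 1(iii) gives $\delta_r\ge c_Q\delta$ at these times, with $c_Q>0$ independent of $u$.

If all times up to $T^*$ are regular, then $\delta_{T^*}\le2\delta$, and Eq. (2) gives $\mathrm{sd}_{T^*}[h(x_{T^*})]\le5u\delta^2$. Apply Lemma 4 at $T^*$ with $\kappa=5u/c_Q^2$. Choose $u$ so that its failure probability is at most $1/2$, and then choose $p$ small enough. ∎

### 4.4 Proof of Proposition 2

(i) By Lemma 1(iv) and Borel-Cantelli, $\sup_{s\ge r}|S_s'(x_r)|\le\delta_r\log r$ for large $r$. Therefore

$$\sup_{s\ge r}|x_s-x_r|\le B\delta_r\log r,\qquad \bar\delta_r\le C\delta_r\log r.\tag{6}$$

Let $n$ be a power of two, and let $\delta\ge n^{-\lambda}\log^2n$ be a scale. Start at the first period of that scale in $[n,2n)$. By Eq. (6), all later restart points lie in $O(\log n)$ intervals of length $\beta\delta$ that are known at that time.

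Apply Lemma 3 to each interval and sum over the scales. Since $4\lambda<1$ and $3\lambda+\gamma=1$, the expected total number of visits is $O(n/\log^5n)$. By Markov's inequality and Borel-Cantelli, for all large $n$ some $r\in[n,2n)$ has $\delta_r\le n^{-\lambda}\log^2n$. Eq. (6) then gives $\delta_r\lesssim r^{-\lambda}$.

As $\gamma>\lambda$, Eq. (3) now gives $\delta_r^{-2}\lesssim r^{1-2\lambda}$. As $\gamma>1/2-\lambda$, the ratio $\varepsilon_r/\delta_r$ tends to zero polynomially. With Eq. (6), this proves the bound on $|y_t-\theta|$.

(ii) We use the determinant argument of Srinivas et al. (2010). Write $k(x,y)=\sum_{j\ge0}\varphi_j(x)\varphi_j(y)$, where

$$\varphi_j(y)=\tau\sqrt{(2\alpha)^j/j!}\,(y-\theta)^je^{-\alpha(y-\theta)^2}.$$

Let $\mathbf K$ be the kernel matrix of the first $qr$ samples. The chain rule for Gaussian variances and Hadamard's inequality give

$$\sum_{s<r}\log(1+V_s(x_s))\le\log\det(\mathbf I+\mathbf K)\le\sum_j\log\Big(1+\sum_{t\le qr}\varphi_j(y_t)^2\Big).$$

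By (i), the terms with $j>b$ have a bounded total. Each remaining term is $O(\log r)$. Since $V_s\le\tau^2$, the claim follows.

(iii) Take the first $r\in[2^j,2^{j+1})$ with $V_r(x_r)\le j^22^{-j}$. By (ii), it exists for large $j$. At this stopping time, $|h'(x_r)|\le\delta_r/j^2$ has conditional probability at most $j^{-2}$. Apply Borel-Cantelli and $h'(x_r)=O(|x_r-\theta|)$.

(iv) Periods of scale $\delta=2^{-i}$ have $\log r\asymp i$. If there are more than $i^8\delta^{-4}$ of them, then by (ii) one satisfies the hypotheses of Lemma 4 with $\kappa=i^{-3}$. Apply that lemma at the first such period. Its failure probability $O(i^{-2})$ is summable, and success makes $\delta$ slow.

(v) Fix an integer $Q$ and a pair $i,i'$. Consider the $Q$-entries in the stated range of scales that satisfy the hypotheses of Lemma 5. For large $i$, these are all the entries in the range.

Start a trial at the first of them, $T$. The trial fails at the first time that violates the conclusion of Lemma 5. The next trial starts at the first such entry from that time on. The probability of $\lceil\sqrt i\rceil$ consecutive failures is at most $(1-p)^{\sqrt i}$, which is summable over the pairs $i,i'$.

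If no scale in the range is slow, then every trial fails. Before it fails, a trial meets only $O(\log i)$ scales, by Eq. (6). Entries at $i^{2/3}$ scales would thus force more than $\lceil\sqrt i\rceil$ failures. Borel-Cantelli completes the proof. ∎

### 4.5 Proof of Proposition 3

The remaining argument is deterministic. Fix an outcome satisfying Proposition 2 and a sequence along which $\ell_\nu\to\ell$. Put $\omega=e^{-\nu}$. Write $u\preceq v$ if $u\le e^{o(\nu)}v$, and $u\doteq v$ if this holds in both directions. By Proposition 2(i), $\ell(s)\ge s/(2b)$.

Call $L>0$ a *level* if $\ell(s)\le L$ for all $s<2bL$. The set of levels is closed in $(0,\infty)$. If scales $\delta\doteq\omega^L$ are slow along a subsequence, then $L$ is a level. So a compact interval without levels corresponds to a range of scales none of which is slow, once $\nu$ is large.

For a level $L$, apply Proposition 2(iii) near time $\omega^{-s}$, and let the continuity point $s$ increase to $2bL$ slowly enough. This gives a period $r(L)$ and a point $z(L)=x_{r(L)}$ with

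$$r(L)\doteq\omega^{-2bL},\qquad \delta_{r(L)}\doteq|z(L)-\theta|\doteq\omega^L,\qquad \mathrm{sd}_{r(L)}[h(z(L))]\preceq\omega^{bL}.\tag{7}$$

**Step 1: Interpolation forces a jump.** Let $L_1>\dots>L_m$ be levels, and put

$$\Phi_j=L_1+\dots+L_{j-1}+(b-j)L_j .$$

We show that $\ell(s)\ge\Phi_m$ for all $s>2bL_1$.

It suffices to treat continuity points $s$. Take $r\doteq\omega^{-s}$ from Proposition 2(iii). Set $w_0=x_r$ and $w_j=z(L_j)$. Since $\ell(s)>L_1$, we have $|w_i-w_j|\doteq\omega^{L_j}$ for $0\le i<j\le m$.

Differentiate the Lagrange interpolation formula with these nodes at $w_0$. For $j\ge1$, the coefficient of $h(w_j)$ has absolute value

$$\frac{\prod_{i\ne0,j}|w_0-w_i|}{\prod_{i\ne j}|w_j-w_i|}\doteq\omega^{L_1+\dots+L_{j-1}-jL_j}.$$

By Eq. (7), this term has $\mathrm{sd}_r\preceq\omega^{\Phi_j}$. The term in $h(w_0)$ has $\mathrm{sd}_r\preceq\omega^{s/2-L_1}\le\omega^{\Phi_1}$. The remainder is $\prod_{j\ge1}(w_0-w_j)$ times an average of $h^{(m+1)}/(m+1)!$, so it has $\mathrm{sd}_r\preceq\omega^{L_1+\dots+L_m}$.

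For $j<m$, we have $\Phi_j-\Phi_{j+1}=(b-j-1)(L_j-L_{j+1})\ge0$. Also $\Phi_m\le L_1+\dots+L_m$. Hence $\delta_r\preceq\omega^{\Phi_m}$, as claimed.

**Step 2: A criterion for a level.** Let $L>0$ and $r_*=\min\{r:\bar\delta_r\le\omega^L\}$. Suppose there are functions $g$, depending on $\nu$, with $g(\theta)=1$. Suppose that $g$ and $\tilde g(y)=(y-\theta)g(y)$ have $\mathcal H$-norms $\preceq\omega^{-L'}$ for some $L'<L$, and that

$$\sum_{r<r_*}\delta_r^2\sum_{t\in r}g(y_t)^2\preceq\omega^{-2L}.\tag{8}$$

We show that $L$ is a level.

For $r<r_*$ and $t\in r$, we have $\omega^L\preceq\delta_r$ and $|y_t-\theta|\preceq\delta_r$. Thus $N_{r_*}(g)^2\preceq\omega^{-4L}$ and $N_{r_*}(\tilde g)^2\preceq\omega^{-2L}$. At all later samples, $|y_t-\theta|\preceq\omega^L$, so both $g$ and $\tilde g'$ equal $1+o(1)$ there.

Assume that $L$ is not a level. Choose $0<\kappa<L/4$ so that $[L-\kappa,L+2\kappa]$ contains no level. For $r=r_*+v$ with $1\le v\le\omega^{-4(L+\kappa)}$,

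$$\delta_r\le\nu^Cv^{-1/4}.\tag{9}$$

This is immediate if $\delta_r\le\omega^{L+\kappa}$. Otherwise, all periods from $r_*$ to $r$ have scales that are at least $\nu^{-C}\delta_r$ and are not slow. Proposition 2(iv) then gives $v\le\nu^C\delta_r^{-4}$.

Now restrict to $\omega^{-4(L+\kappa/2)}\le v\le\omega^{-4(L+\kappa)}$. By Eq. (9),

$$N_r(g)^2\le Cv,\qquad N_r(\tilde g)^2\le\nu^Cv^{1/2}.$$

The second bound and Lemma 1(iii) give $\delta_r\ge\nu^{-C}v^{-1/4}$.

This range of $v$ contains a number of dyadic blocks proportional to $\nu$. By Proposition 2(ii), at least half of them contain a $v$ with $V_r(x_r)\le C/v$. At such a time, let $\phi$ be the representer of $h'(x_r)$, and put

$$\psi=\phi-\frac{\phi(x_r)}{g(x_r)}\,g .$$

Since $|\phi(x_r)|\le C\delta_rv^{-1/2}$, we have $\psi(x_r)=0$, $N_r(\psi)\le C\delta_r$ and $\psi'(x_r)=(1+o(1))\delta_r^2$. So $r$ is a $Q$-entry, with $Q$ independent of $\nu$.

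Because $\delta_r=\nu^{O(1)}v^{-1/4}$, these entries occupy at least a constant multiple of $\nu/\log\nu$ scales. By Proposition 2(v), some scale in $[\omega^{L+2\kappa},\omega^L]$ is slow. This is a contradiction.

**Step 3: The levels form a two-sided sequence.** Every interval $[L/b,L]$ contains a level. Suppose not, and take $g(y)=e^{-\alpha(y-\theta)^2}$. The periods with $\delta_r\ge\omega^{L/b}$ number $\preceq\omega^{-2L}$. Each remaining scale $\delta$ before $r_*$ is not slow, and contributes $\preceq\delta^{-2}\preceq\omega^{-2L}$ to Eq. (8). There are $O(\nu)$ such scales, so Step 2 makes $L$ a level, a contradiction.

Thus there are arbitrarily small and arbitrarily large levels. By Step 1, any levels $L_0>L_1>\dots>L_m$ satisfy

$$L_0\ge\Phi_m\ge L_1+(b-m)L_m .$$

Keeping $L_2,\dots,L_m$ fixed shows that levels cannot accumulate in $(0,\infty)$. List them in increasing order as $\Lambda_j$, $j\in\mathbb Z$.

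**Step 4: The jump goes no further.** Let $L_0>\dots>L_m$ be consecutive levels. Put $P=L_1+\dots+L_{m-1}$ and $L=\Phi_m=P+(b-m)L_m$. Suppose that $L<L_0$. We apply Step 2 to

$$g(y)=e^{-\alpha(y-\theta)^2}\prod_{j=1}^{m-1}\frac{y-w_j}{\theta-w_j},\qquad w_j=z(L_j).$$

The norms of $g$ and $\tilde g$ are $\preceq\omega^{-P}$, and $P<L$. It remains to check Eq. (8).

For $1\le j\le m$, let *band $j$* be the set of periods with $\omega^{L_j+a}\le\delta_r\le\omega^{L_j-a}$. Let $a=a_\nu\to0$ so slowly that band $j$ contains $r(L_j)$, and that no period $r<r_*$ with $\delta_r\le\omega^{L_m}$ outside the bands has a slow scale. We first show that

$$\sum_{r\in\text{band }j}\ \sum_{t\in r}(y_t-w_j)^2\preceq\omega^{-2L_j}.\tag{10}$$

Let $r$ be the last period of band $j$. Take three levels below $L_m$, and form the second divided difference of $h$ at their points from Eq. (7). For each of these levels $L''$, the coefficient of $h(z(L''))$ is $\preceq\omega^{-2L''}$. Since $b>2$, the divided difference has $\mathrm{sd}_r$ bounded by a positive power of $\omega$.

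Twice this divided difference is an average of $h''$ over an interval near $\theta$ whose length is a positive power of $\omega$. So $\mathrm{sd}_r[h'']$ is also bounded by a positive power of $\omega$ on the interval spanned by the samples of the band. That interval has length $\preceq\delta_r$. Hence the representer $\phi$ of $h'(x_r)$ satisfies $\phi'\ge\delta_r^2/2$ on it.

Apart from the last period, which contributes $o(1)$, the sum in Eq. (10) is therefore at most

$$8\delta_r^{-4}\big(N_r(\phi)^2+qr\,\phi(w_j)^2\big)\le8\delta_r^{-2}\big(1+qrV_r(w_j)\big).$$

As $r\preceq\omega^{-2bL_j}$, Eq. (7) proves Eq. (10).

Now split the periods in Eq. (8) into four classes.

- Periods with $\delta_r\ge\omega^{L_m+a}$. Here $\delta_r^2g(y_t)^2\preceq\omega^{-2P}\delta_r^{2m}\preceq\omega^{-2P}(r+1)^{-m/b}$, and $r\preceq\omega^{-2bL_m}$. The total is $\preceq\omega^{-2P-2(b-m)L_m}=\omega^{-2L}$.
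- Periods in band $j$, for $j<m$. Here $|g(y_t)|\preceq\omega^{-P}|y_t-w_j|$. By Eq. (10), the total is $\preceq\omega^{-2P}$.
- Other periods, of scale $\delta\ge\omega^{L_1}$. Each scale has $\preceq\delta^{-4}$ periods, and $|g(y_t)|\preceq\omega^{-P}\delta$. The total is $\preceq\omega^{-2P}$.
- Other periods, of scale $\delta<\omega^{L_1}$. Each scale has $\preceq\delta^{-4}$ periods, $|g(y_t)|\preceq1$, and $\omega^L\preceq\delta$. The total is $\preceq\omega^{-2L}$.

Thus Eq. (8) holds, and $L$ is a level strictly between $L_1$ and $L_0$. This contradiction proves that

$$\Lambda_{j+1}=\Lambda_j+\dots+\Lambda_{j-m+2}+(b-m)\Lambda_{j-m+1},\qquad j\in\mathbb Z.\tag{11}$$

The companion matrix of Eq. (11) is primitive, with Perron root $\rho$. Its powers send all nonnegative directions uniformly to the Perron direction. The positive sequence $\Lambda_j$ extends indefinitely backward, so it must be geometric with ratio $\rho$.

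Finally, on $(2b\Lambda_j,2b\Lambda_{j+1})$, Step 1 gives $\ell\ge\Lambda_{j+1}$, and the definition of a level gives $\ell\le\Lambda_{j+1}$. ∎

### 4.6 Proof of Theorem 1

The convergence statements are in Proposition 1. For $n$ in period $r$, Proposition 2(i) and (iii) give $\bar\delta_{4r}\lesssim E_n\lesssim\delta_r$. So the profiles $-\nu^{-1}\log E_{\lfloor e^{\nu s}\rfloor}$ have the same subsequential limits as $\ell_\nu$, away from jump points.

By compactness, the profile for each large $\nu$ is within $o(1)$ of one of the staircases of Proposition 3, in Lévy distance on $[\rho^{-2},\rho^2]$. Given $\nu_j$, let $\nu_{j+1}/\nu_j$ be the jump point of that staircase in $[\rho^{1/2},\rho^{3/2})$. The staircase for $\nu_{j+1}$ then has a jump at $1+o(1)$, so $\nu_{j+2}/\nu_{j+1}\to\rho$.

Taking $n_j=\lfloor e^{\nu_j}\rfloor$ gives the stated plateaus. The lower and upper limits follow because $E_n$ is monotone. ∎

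## 5 NUMERICAL VALUES

For $1/4<\gamma\le1/2$, Eq. (4) is quadratic, and

$$\rho=\frac12\Big(1+\sqrt{\frac{7\gamma-1}{1-\gamma}}\Big).$$

Table 1 evaluates the formulas of Theorem 1. No simulations were run, and the jumps are so sparse that a short run would show few of them.

Table 1: Error exponents and the order of the jumps.

| $\gamma$ | Exponent of SA | Lower exponent $\lambda$ | Upper exponent $\rho\lambda$ | Order $\rho$ |
|---|---|---|---|---|
| $1/3$ | 0.167 | 0.222 | 0.268 | $(1+\sqrt2)/2$ |
| $2/5$ | 0.100 | 0.200 | 0.273 | $(1+\sqrt3)/2$ |
| $1/2$ | – | 0.167 | 0.270 | $(1+\sqrt5)/2$ |
| $5/8$ | – | 0.125 | 0.230 | $1.839\ldots$ |
| $7/10$ | – | 0.100 | 0.193 | $1.927\ldots$ |

In the last two rows $\sum c_n^2<\infty$. No step sizes can then satisfy both classical KW conditions, $\sum a_n=\infty$ and $\sum a_n^2c_n^{-2}<\infty$. Under Assumption 2, SAwGP-simple still converges at a polynomial rate on $\mathcal I$.

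## 6 CONCLUSIONS

With narrow finite differences, SAwGP-simple behaves like an interpolation method with memory, in which each function evaluation takes an entire stall. The longer stalls caused by smaller widths make older values accurate enough to use. This is why the recurrence in Eq. (11) gains a term whenever $b$ passes an integer.

Two extensions remain open. In several dimensions, the slope may be known in some directions and not in others, so the anchor need not be a single point. For a prescribed objective in place of a GP sample path, the surrogate is no longer a martingale, and the stall estimates would need a different proof.

## REFERENCES

Azaïs, J.-M., and M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Hoboken, NJ: Wiley.

Bect, J., F. Bachoc, and D. Ginsbourger. 2019. "A supermartingale approach to Gaussian process based sequential design of experiments". *Bernoulli* 25(4A):2883–2919.

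den Boer, A. V., and B. Zwart. 2014. "Simultaneously learning and optimizing using controlled variance pricing". *Management Science* 60(3):770–783.

Fabian, V. 1968. "On asymptotic normality in stochastic approximation". *The Annals of Mathematical Statistics* 39(4):1327–1332.

Keskin, N. B., and A. Zeevi. 2018. "On incomplete learning and certainty-equivalence control". *Operations Research* 66(4):1136–1167.

Kiefer, J., and J. Wolfowitz. 1952. "Stochastic estimation of the maximum of a regression function". *The Annals of Mathematical Statistics* 23(3):462–466.

Kim, J., and D. Pollard. 1990. "Cube root asymptotics". *The Annals of Statistics* 18(1):191–219.

Lai, T. L., and H. Robbins. 1982. "Iterated least squares in multiperiod control". *Advances in Applied Mathematics* 3(1):50–73.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian process optimization in the bandit setting: No regret and experimental design". In *Proceedings of the 27th International Conference on Machine Learning*, 1015–1022.

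Steinwart, I., D. Hush, and C. Scovel. 2006. "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels". *IEEE Transactions on Information Theory* 52(10):4635–4643.

Traub, J. F. 1964. *Iterative Methods for the Solution of Equations*. Englewood Cliffs, NJ: Prentice-Hall.

von Rohr, A., C. Vernade, and C. Fiedler. 2026. "A frequentist analysis of convergence and regret in local Bayesian optimization". *arXiv:2612.31563*.

Walton, N., and Y. Zhang. 2020. "Perturbed pricing". *arXiv:2010.12300*.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The behavior and convergence of local Bayesian optimization". *arXiv:2305.15572*.

Yan, Y., H. Shen, and Z. Jiang. 2021. "Stochastic approximation with Gaussian process regression". In *Proceedings of the 2021 Winter Simulation Conference*. Piscataway, NJ: IEEE.
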